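# Which Two-Level Lattice Neural Networks Are Easy to Verify?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how the cost of verifying a Two-Level Lattice (TLL) Neural Network (NN) depends on its selector sets. Let $\tau$ be the number of minimal transversals of those sets. A lower bound on the output can be checked with $\tau$ linear programs in any input dimension. We show that *every* choice of selector sets is as hard as this count suggests. Each one encodes satisfiability of arbitrary circuits with $\log_2\tau$ inputs, and it encodes CNF satisfiability on as many variables even when the input set is a cube. Unless exhaustive search can be beaten for these problems, verification thus takes time $\tau^{1-o(1)}$ up to polynomial factors. We also treat every prescribed input dimension, losing a polylogarithmic factor in the exponent. As applications, we show that the costs of several outputs add under box-like constraints but multiply under a half-space constraint, and that $N$ random selector sets on $N$ functions have cost $N^{(1+o(1))\log_2N}$.

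## 1 Introduction

A NN controller in a safety-critical system must be verified many times, as its weights are retrained and as the set of states under study changes. Its wiring often stays the same throughout. A designer would therefore like to know, from the wiring alone, how expensive verification can become.

The tool Fast BATLLNN of Ferlez, Khedr and Shoukry [1] shows how much the wiring can help. It verifies TLL NNs, which compute
$$f(x)=\max_{1\le j\le M}\ \min_{i\in s_j}\ \ell_i(x) \tag{1}$$
for affine functions $\ell_1,\dots,\ell_N$ on $\mathbb R^n$ and *selector sets* $s_1,\dots,s_M$. An upper bound on $f$ takes only $M$ linear programs (LPs). For a lower bound, [1] first distributes the maximum over the minima, which gives $\prod_j|s_j|$ "intersection terms". It sets this expansion aside as too large, and enumerates the $O(N^n)$ regions of a hyperplane arrangement instead.

In this paper, we return to the expansion and ask: **for which selector sets can it be beaten?** Its irredundant terms correspond to the minimal transversals of the selector sets, and we write $\tau$ for their number. One might expect well-structured selector sets to admit a verifier much faster than $\tau$ LPs, for instance when they are disjoint or form a cycle.

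Our main contribution is to show that no structure helps. For any given selector sets, we reduce satisfiability of circuits with $\log_2\tau$ inputs to verification with exactly those selector sets (Theorem 1). If the input set must be a cube, the same holds for CNF formulas. Consequently, time $\tau^{1-\varepsilon}$ is achievable on some regularly growing family with superpolynomial $\tau$ if and only if exhaustive search can be beaten for circuit satisfiability (Theorem 2).

Three restrictions should be noted. First, our reductions are unconditional, but the running-time bounds drawn from them are conditional. Second, the main reductions use polynomially many inputs. For a prescribed dimension, we show that the better of the two methods in [1] is optimal up to a factor $O(\log^2NM)$ in the exponent (Theorem 3), and we do not close this gap. Third, the minimal transversals must be listed once per wiring; Section 5.3 accounts for that cost.

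**Related work:** TLL verification is polynomial in fixed dimension [1, 2]. Verification of general ReLU NNs is NP-hard [3], and W[1]-hard in the input dimension [4]. These hardness proofs design a network to suit the reduction, so they show only that *some* wirings are hard. We know of no earlier lower bound that applies to every TLL wiring. The closest results in spirit are those of Grohe [5] and Marx [6], who bound the cost of constraint satisfaction for every class of constraint graphs.

The upper bound of $\tau$ LPs follows from the bottleneck identity of Edmonds and Fulkerson [7], and we do not claim it as new; Yolov [8] similarly solves problems by listing minimal transversals. The lower bounds borrow several tools: pseudo-complements from Berkowitz [9], the simulation of circuits by LPs [10], hashing as in Valiant and Vazirani [11], the conversion of clauses into parities [12, 13], and a shattering argument of Alon et al. [14].

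## 2 Preliminaries

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. Logarithms are in base two. For $T\subseteq[N]$, let $1_T$ be its indicator vector, and let $\Delta_T$ be the set of probability vectors in $\mathbb R^N$ supported on $T$. For a vector $z$, let $z(T)=\sum_{i\in T}z_i$.

### 2.2 TLL Architectures and Transversals

**Definition 1 (Architecture).** An **architecture** is a list $\mathcal S=(s_1,\dots,s_M)$ of $M\ge1$ non-empty subsets of $[N]$, encoded by its incidence matrix. A TLL NN with architecture $\mathcal S$ is a function (1), for any $n$ and any rational affine functions $\ell_i$.

In [1] the $\ell_i$ are assumed distinct. Our instances have a margin, so this can be arranged by perturbing the biases.

**Definition 2 (Transversal, anchor).** A **transversal** is a set $T\subseteq[N]$ that meets every $s_j$. We denote the inclusion-minimal transversals by $\mathrm{Tr}(\mathcal S)$ and their number by $\tau=\tau(\mathcal S)$. An **anchor** is a pair $(o,j)$ with $o\in s_j$. A set $T$ is **anchored at** $(o,j)$ if $T\cap s_j=\{o\}$.

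There are at most $NM$ anchors. A transversal $T$ is minimal exactly when, for each $o\in T$, it is anchored at some $(o,j)$.

### 2.3 Satisfiability

The **Circuit-SAT hypothesis** says that for no $\varepsilon>0$ can a bounded-error algorithm decide satisfiability of a circuit $C$ with $v$ inputs in time $2^{(1-\varepsilon)v}|C|^{O(1)}$. The stronger **CNF-SAT hypothesis** says the same for CNF formulas with unrestricted clause width and clause count [15].

We do not assume the Exponential Time Hypothesis or its strong form, whose refutation was recently announced; see [16]. To our knowledge, both hypotheses above remain open.

## 3 Problem Formulation

A box-like output constraint splits into upper and lower bounds on scalar outputs, and upper bounds are easy in every dimension [1]. We therefore study lower bounds, with the architecture held fixed.

**Problem 1 (Polytope inputs).** Given a TLL NN $f$ with architecture $\mathcal S$, a polytope $P_X\subset\mathbb R^n$ described by rational inequalities, and $a\in\mathbb Q$, decide whether
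$$\exists x\in P_X\,.\ f(x)<a. \tag{2}$$
The instance is **violated** if (2) holds, and **safe** otherwise.

**Problem 2 (Cube inputs).** Solve Problem 1 for $P_X=[0,1]^n$ and $a=0$.

We write $L$ for the bit length of an instance. In Problem 2, all of the difficulty must come from the weights.

## 4 Fixed Architectures: Theory

We first reduce Problem 1 to one LP per minimal transversal. We then show that the outcomes of these LPs can be programmed, through either the polytope or the weights. Finally, we use this to encode satisfiability.

### 4.1 One LP per Minimal Transversal

For non-empty $T\subseteq[N]$, a single LP computes
$$\mu(T)\triangleq\min_{x\in P_X}\ \max_{i\in T}\ \ell_i(x).$$

**Proposition 1** (cf. [7]). *We have $f=\min_{T\in\mathrm{Tr}(\mathcal S)}\max_{i\in T}\ell_i$. Hence $\min_{P_X}f=\min_{T\in\mathrm{Tr}(\mathcal S)}\mu(T)$, and given $\mathrm{Tr}(\mathcal S)$, Problem 1 can be solved in time $\tau L^{O(1)}$.*

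*Proof.* For every $a$, the inequality $f(x)<a$ holds exactly when $\{i:\ell_i(x)<a\}$ is a transversal. This happens exactly when that set contains a minimal transversal. ∎

### 4.2 Programming the Input Polytope

We would like an arbitrary circuit to dictate which $T$ have $\mu(T)<a$. The obstacle is that $\mu$ is monotone in $T$, so the LP cannot directly use the *absence* of an index. Minimality removes this obstacle: an index is absent from a minimal transversal exactly when deleting it leaves a transversal, and the latter condition is monotone. Berkowitz [9] uses the same device for sets of one fixed size.

We state the result for any monotone circuit $F$, built from constants and binary AND and OR gates. A *minterm* of $F$ is a minimal set $T$ with $F(1_T)=1$. The minterms of $F_{\mathcal S}(z)=\bigwedge_j\bigvee_{i\in s_j}z_i$ are the members of $\mathrm{Tr}(\mathcal S)$.

**Proposition 2.** *Let $F$ be a monotone circuit and $D$ an arbitrary circuit, both with $N$ inputs. In polynomial time one can construct a polytope $P_X\subseteq[0,1]^n$, with $n\ge N$, and a rational $\eta>0$ such that for every minterm $T$ of $F$:*

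1. *if $D(1_T)=1$, then some $x\in P_X$ has $x_i=1$ for all $i\in T$;*
2. *if $D(1_T)=0$, then no $x\in P_X$ has $x_i>1-\eta$ for all $i\in T$.*

*Proof.* Let $F_i$ be $F$ with its $i$th input set to $0$. For a minterm $T$, we have $F_i(1_T)=1$ if and only if $i\notin T$. Push all negations in $\neg D$ to the inputs, and replace each $\neg z_i$ by $F_i(z)$. This gives a monotone circuit $H$ of polynomial size with $H(1_T)=1-D(1_T)$ for every minterm $T$.

Give each node of $H$ a coordinate in $[0,1]$, starting with the $N$ inputs. Define $P_X$ by these constraints:

- a constant node has its own value;
- a gate $g=p\wedge q$ has $x_g\ge x_p+x_q-1$;
- a gate $g=p\vee q$ has $x_g\ge x_p$ and $x_g\ge x_q$;
- the output coordinate is $0$.

Let $\eta=2^{-\mathrm{depth}(H)}$. For claim 1, take $x$ to be the vector of node values on input $1_T$.

For claim 2, suppose that $x\in P_X$ has $x_i>1-\eta$ on $T$. By induction, each node of depth $t$ that is true on $1_T$ has coordinate greater than $1-2^t\eta$. The output is true on $1_T$, so its coordinate is positive, a contradiction. ∎

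Now take $F=F_{\mathcal S}$, $\ell_i(x)=1-x_i$ and $a=\eta$. By Proposition 1,
$$\text{the instance is violated}\iff D(1_T)=1\text{ for some }T\in\mathrm{Tr}(\mathcal S). \tag{3}$$

### 4.3 Programming the Weights

A cube has no constraints in which to store a circuit, so we work with the dual LP. Call
$$\Phi(\lambda)=b\cdot\lambda-\sum_{t=1}^n(w_t\cdot\lambda)_+,\qquad b,w_t\in\mathbb Z^N,$$
a **hinge form**. Hinge forms are positively homogeneous and closed under addition. We associate with $\Phi$ the functions $\ell_i(x)=b_i-\sum_tw_{t,i}x_t$ on $[0,1]^n$. The minimum of $\sum_i\lambda_i\ell_i$ over the cube is $\Phi(\lambda)$, so the minimax theorem gives
$$\mu(T)=\max_{\lambda\in\Delta_T}\Phi(\lambda). \tag{4}$$

Our plan is to force the maximum in (4) to occur at $1_T/|T|$. Then only the values of $\Phi$ on Boolean vectors matter, and there its concavity is no obstacle.

**Definition 3 (Score).** A **score** is a function $g(z)=\sum_{r=1}^R\gamma_r(z(A_r))$ on $\{0,1\}^N$, given by sets $A_r\subseteq[N]$ and tables $\gamma_r:\{0,\dots,N\}\to\{-1,0,1\}$.

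**Lemma 1.** *Given a score $g$ and an index $o\in[N]$, one can construct in polynomial time a hinge form $\Gamma$ with polynomially bounded coefficients such that $\Gamma(z)=g(z)$ for all $z\in\{0,1\}^N$ with $z_o=1$.*

*Proof.* It suffices to treat one term $\gamma(z(A))$. Put $q(s)=\gamma(s)+2s(|A|-s)$. For $1\le t<N$, put
$$\kappa_t=2q(t)-q(t-1)-q(t+1)=4+2\gamma(t)-\gamma(t-1)-\gamma(t+1)\ \ge 0.$$
Then the following is a hinge form:
$$\Gamma(\lambda)=q(0)\lambda_o+\big(q(1)-q(0)\big)\lambda(A)-\sum_{t=1}^{N-1}\kappa_t\big(\lambda(A)-t\lambda_o\big)_+-2\sum_{i,i'\in A}(\lambda_i-\lambda_{i'})_+ .$$
Evaluate it at a Boolean $z$ with $z_o=1$ and $z(A)=s$. The first three terms total $q(s)$, because they have the same two initial values and the same second differences as $q$. The last sum, over ordered pairs, equals $s(|A|-s)$. Hence $\Gamma(z)=\gamma(s)$. ∎

**Proposition 3.** *Given $\mathcal S$, an anchor $(o,j)$ and a score $g$, one can construct in polynomial time an instance of Problem 2 with polynomially bounded integer weights such that, for every $T\in\mathrm{Tr}(\mathcal S)$,*
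$$\mu(T)=\frac{g(1_T)}{|T|}\ \text{ if $T$ is anchored at }(o,j),\qquad \mu(T)\ge1\ \text{ otherwise.}$$

*Proof.* Take $\Gamma$ from Lemma 1. In terms of its coefficients, $\Lambda=\|b\|_\infty+\sum_t\|w_t\|_\infty$ is a Lipschitz constant for $\Gamma$ in the norm $\|\cdot\|_1$. Define
$$\Pi(\lambda)=\sum_{i=1}^N(\lambda_i-\lambda_o)_++\sum_{k=1}^M\big(\lambda_o-\lambda(s_k)\big)_+,\qquad \Phi=\Gamma-2\Lambda\Pi .$$
Take the functions $\ell_i$ associated with the hinge form $\Phi$. Then overwrite $\ell_i$ by the constant $1$ for each $i\in s_j\setminus\{o\}$.

If $T$ is not anchored at $(o,j)$, it contains an overwritten index, so $\mu(T)\ge1$.

Otherwise $T$ contains no overwritten index, and (4) applies. Put $\lambda^*=1_T/|T|$. Since $T$ is a transversal containing $o$, we have $\Pi(\lambda^*)=0$. Thus $\Phi(\lambda^*)=\Gamma(\lambda^*)=g(1_T)/|T|$.

It remains to show that $\lambda^*$ maximizes $\Phi$. Let $\lambda\in\Delta_T$. By minimality, each $i\in T$ has a selector set $s_k$ with $T\cap s_k=\{i\}$, and for that set $\lambda(s_k)=\lambda_i$. Different indices $i$ give different sets. Therefore
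$$\Pi(\lambda)\ge\sum_{i\in T}\big[(\lambda_i-\lambda_o)_++(\lambda_o-\lambda_i)_+\big]=\|\lambda-\lambda_o1_T\|_1 .$$
The entries of $\lambda$ sum to one, so also
$$\|\lambda_o1_T-\lambda^*\|_1=\big|\lambda_o|T|-1\big|\le\|\lambda-\lambda_o1_T\|_1 .$$
Hence $\|\lambda-\lambda^*\|_1\le2\Pi(\lambda)$, and $\Gamma(\lambda)\le\Gamma(\lambda^*)+2\Lambda\Pi(\lambda)$. That is, $\Phi(\lambda)\le\Phi(\lambda^*)$. ∎

### 4.4 On the Complexity of a Fixed Architecture

We know nothing about $\mathrm{Tr}(\mathcal S)$ except its size. Hashing lets its members stand for truth assignments regardless.

**Lemma 2** (cf. [11]). *Let $\mathcal T$ be a family of subsets of $[N]$, let $y\in\mathbb F_2^v$, and let $h:\mathbb F_2^N\to\mathbb F_2^v$ be a uniformly random affine map. With probability at least $\frac12\min\{1,|\mathcal T|2^{-v}\}$, some $T\in\mathcal T$ has $h(1_T)=y$.*

*Proof.* We may assume $\mathcal T\ne\emptyset$. Let $X$ count such sets $T$, so that $\mathbb EX=\rho\triangleq|\mathcal T|2^{-v}$. Pairwise independence gives $\mathbb EX^2\le\rho+\rho^2$. Thus $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge\rho/(1+\rho)$. ∎

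**Theorem 1.** *There are randomized polynomial-time algorithms that take any architecture $\mathcal S$ and do the following.*

**(A)** *Given a circuit $C$ with $v$ inputs, output an instance of Problem 1 with architecture $\mathcal S$. If $C$ is unsatisfiable, the instance is safe. Otherwise, it is violated with probability at least $\frac12\min\{1,\tau2^{-v}\}$.*

**(B)** *Given a CNF formula $C$ with $v$ variables, output an instance of Problem 2 with architecture $\mathcal S$ and polynomially bounded integer weights. If $C$ is unsatisfiable, then $\min f\ge1/N$. Otherwise, $\min f\le-1/N$ with probability at least $\frac1{4NM}\min\{1,\tau2^{-v}\}$.*

*Proof.* Draw $h$ as in Lemma 2. For (A), use (3) with $D=C\circ h$, and apply Lemma 2 to $\mathrm{Tr}(\mathcal S)$ and a satisfying assignment.

For (B), let $C$ have $m\ge1$ clauses, and put $k=\lceil\log 2m\rceil$. For each clause $c$ and each $e\in[k]$, let $\pi_{c,e}(y)$ be the parity of an independent, uniformly random subset of the literals of $c$. Say that $c$ *fails* at $y$ if all $k$ of its parities vanish. A false clause always fails, whereas a true clause fails with probability $2^{-k}\le1/(2m)$. Define
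$$g(z)=-1+\sum_c\sum_{E\subseteq[k]}(-1)^{\sum_{e\in E}\pi_{c,e}(h(z))}=-1+2^k\cdot\#\{c:\ c\text{ fails at }h(z)\}.$$
Each exponent is an affine function of $z$ over $\mathbb F_2$, so each summand has the form $\pm(-1)^{z(A)}$. Thus $g$ is a score with at most $4m^2+1$ terms. Apply Proposition 3 to $g$ and a uniformly random anchor.

If $C$ is unsatisfiable, then $g\ge1$ everywhere, so $\min f\ge1/N$.

Now let $y$ satisfy $C$, and let $\tau_\alpha$ count the minimal transversals anchored at $\alpha$. Every minimal transversal is anchored somewhere, so $\sum_\alpha\tau_\alpha\ge\tau$. By Lemma 2, some minimal transversal $T$ at the chosen anchor has $h(1_T)=y$ with probability at least
$$\frac1{NM}\sum_\alpha\frac12\min\{1,\tau_\alpha2^{-v}\}\ \ge\ \frac1{2NM}\min\{1,\tau2^{-v}\}.$$
Independently, no clause fails at $y$ with probability at least $1/2$. When both events occur, $\mu(T)=-1/|T|\le-1/N$. ∎

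Neither algorithm needs to know $\tau$ or to find a transversal.

To speak of running times, we need a sequence of architectures. Call $(\mathcal S_u)_{u\ge1}$ **regular** if $\mathcal S_u$ can be written down in time $2^{o(u)}$ and $\log\tau(\mathcal S_u)=\Theta(u)$. This describes a constructible family whose $\tau$ is superpolynomial and has no large gaps, indexed by $\log\tau$.

A bounded-error verifier **beats $\tau$** on the sequence if, for some $\varepsilon\in(0,1)$, it decides all instances with these architectures in time $\tau^{1-\varepsilon}L^{O(1)}$. It may first preprocess the architecture deterministically in time $\tau^{O(1)}$.

**Theorem 2.** *Some verifier for Problem 1 beats $\tau$ on some regular sequence if and only if the Circuit-SAT hypothesis is false. Under the CNF-SAT hypothesis, no verifier beats $\tau$ on any regular sequence even for Problem 2.*

*Proof.* Suppose that a verifier beats $\tau$, and let $C$ have $v$ variables, with $v$ large. Take $u=\lfloor\beta v\rfloor$, where the constant $\beta>0$ is small enough that both $\tau=\tau(\mathcal S_u)$ and the preprocessing time are at most $2^{v/2}$. By regularity, $NM=2^{o(v)}$, and $\tau\ge2^{\delta v}$ for a constant $\delta>0$.

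Preprocess $\mathcal S_u$ once. Then repeatedly draw an instance from the appropriate part of Theorem 1 and verify it, reducing the error to $2^{-2v}$ by majority vote. If $C$ is satisfiable, then $O(NM2^v/\tau)=o(2^v)$ rounds find a violation with probability at least $0.9$. These rounds take time
$$2^{v+o(v)}\tau^{-\varepsilon}|C|^{O(1)}\le2^{(1-\varepsilon\delta/2)v}|C|^{O(1)}.$$
Stop at this time bound or after $2^v$ rounds, whichever comes first, and accept if a violation was reported. An unsatisfiable $C$ is accepted with probability at most $2^{-v}$. This refutes the corresponding hypothesis.

Conversely, let $\mathcal S_u$ consist of $u$ disjoint pairs, so that $\tau=2^u$. A circuit with $u$ inputs and size $L^{O(1)}$ can read a minimal transversal $T$ and test whether $\mu(T)<a$. Any algorithm refuting the Circuit-SAT hypothesis therefore beats $\tau$ on this sequence. ∎

**Remark 1.** Regularity is unnecessary if cost is measured by circuit size, which also permits unlimited preprocessing. Repeat the reduction until its error is small enough to fix the random bits. Then, for each single $\mathcal S$, circuits that verify $\mathcal S$ yield circuits for satisfiability on $\lfloor\log\tau\rfloor$ variables that are larger by only a polynomial factor. Proposition 1 gives verifying circuits of size $\tau L^{O(1)}$.

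## 5 Extensions

### 5.1 Prescribed Input Dimension

In dimension $n$, the arrangement used in [1] has at most $(N+1)^n$ regions. Each takes polynomial time to find, and it witnesses a violation exactly when $\{i:\ell_i<a\}$ is a transversal there. Together with Proposition 1, this gives cost $U\cdot L^{O(1)}$, where
$$U=\min\{\tau,(N+1)^n\}.$$

For a lower bound, we look for many independent binary choices inside $\mathcal S$. Say that $\mathcal T\subseteq\mathrm{Tr}(\mathcal S)$ **shatters** a set $X$ of anchors if the following holds for every $Y\subseteq X$: some $T\in\mathcal T$ is anchored at every member of $Y$, and omits $o$ for every $(o,j)\in X\setminus Y$. Subsets of shattered sets are shattered. Put
$$Q=2NM,\qquad d=\lfloor\log\tau/\log^2Q\rfloor .$$

**Lemma 3.** *$\mathrm{Tr}(\mathcal S)$ shatters a set of $d$ anchors.*

*Proof.* Following the method of [14], we show by induction on $k$ that any $\mathcal T\subseteq\mathrm{Tr}(\mathcal S)$ with $|\mathcal T|\ge Q^k$ shatters at least $2^k$ sets. For $k=0$, it shatters $\emptyset$.

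Let $k\ge1$, and fix a majority value for each coordinate of the vectors $1_T$, $T\in\mathcal T$. All but at most one of these vectors differ from the majority somewhere. So for some index $o$, at least $|\mathcal T|/(2N)$ members contain $o$, and at least that many omit it.

Each member containing $o$ is anchored at some $(o,j)$. Hence there is an anchor $\alpha=(o,j)$ for which both
$$\mathcal T_0=\{T\in\mathcal T:o\notin T\}\quad\text{and}\quad\mathcal T_1=\{T\in\mathcal T:T\text{ is anchored at }\alpha\}$$
have at least $|\mathcal T|/Q$ members. By induction, each shatters at least $2^{k-1}$ sets, none of which contains $\alpha$. A set shattered by either is shattered by $\mathcal T$. If both shatter $X$, then $\mathcal T$ also shatters $X\cup\{\alpha\}$. This gives at least $2^k$ sets and completes the induction.

Now let $d^*$ be the largest size of a shattered set, and take $k=\lfloor\log\tau/\log Q\rfloor$. Then $2^k\le(NM+1)^{d^*}\le Q^{d^*}$. Thus $\log\tau<(k+1)\log Q\le(d^*+1)\log^2Q$, so $d^*\ge d$. ∎

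**Theorem 3.** *For every architecture $\mathcal S$ and every $1\le n\le d$, there is a TLL NN $f$ with architecture $\mathcal S$ and $n$ inputs that has the following property. From any CNF formula $C$ on $n$ variables, one can compute in polynomial time a polytope $P_C\subseteq[0,1]^n$ such that $f$ has a zero in $P_C$ if $C$ is satisfiable, and $f\ge1/n$ on $P_C$ otherwise.*

*Proof.* Take shattered anchors $(o_r,j_r)$, $r\in[n]$, and set
$$\ell_i(x)=\sum_{r:\ i=o_r}(1-x_r)+\sum_{r:\ i\in s_{j_r}\setminus\{o_r\}}x_r .$$
On the cube, the selector set $s_{j_r}$ gives $f(x)\ge\min\{x_r,1-x_r\}$. So $f(x)$ is at least the max-norm distance from $x$ to $\{0,1\}^n$.

For a vertex $y$, choose a transversal $T$ that is anchored at $(o_r,j_r)$ when $y_r=1$ and omits $o_r$ when $y_r=0$. Then $\ell_i(y)=0$ for all $i\in T$, so $f(y)=0$.

We may assume that no clause repeats a variable. Read the literals as $x_r$ and $1-x_r$, and let $P_C$ be the part of the cube where the literals of each clause sum to at least $1$. A satisfying assignment is a zero of $f$ in $P_C$. Conversely, if $x\in P_C$ has $f(x)<1/n$, then $\|x-y\|_\infty<1/n$ for some vertex $y$. A clause false at $y$ would have sum less than $1$ at $x$. Hence $y$ satisfies $C$. ∎

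Extra inputs can be ignored. So in every dimension $n$, verifying $\mathcal S$ is at least as hard as CNF satisfiability on
$$\min\{n,d\}\ \ge\ \lfloor\log U/\log^2(2NM)\rfloor$$
variables. We do not find the shattered anchors efficiently, so this comparison is one of circuit sizes, as in Remark 1.

### 5.2 Coupled Outputs and Deeper Lattices

The speed of Fast BATLLNN is attributed in [1] to the decoupled outputs of a box-like constraint. We can now measure what coupling costs. Let $f_1,\dots,f_K$ have architectures $\mathcal S^1,\dots,\mathcal S^K$, and fix non-zero rationals $c_k$. Let $\mathcal T_k$ be $\mathrm{Tr}(\mathcal S^k)$ if $c_k>0$, and the family of inclusion-minimal selector sets of $\mathcal S^k$ if $c_k<0$.

**Proposition 4.** *The constraint $\sum_kc_kf_k\ge a$ can be verified on a polytope with $\prod_k|\mathcal T_k|$ LPs. Moreover, Theorem 1(A) holds for this problem with $\prod_k|\mathcal T_k|$ in place of $\tau$.*

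*Proof.* By (1) and Proposition 1, $c_kf_k=\min_{T\in\mathcal T_k}\max_{i\in T}c_k\ell^k_i$. Each choice of one $T$ per output gives one LP.

The members of $\mathcal T_k$ are the minterms of the monotone CNF (if $c_k>0$) or DNF (if $c_k<0$) given by $\mathcal S^k$. Let $F$ be the conjunction of these formulas on disjoint variables. It has $\prod_k|\mathcal T_k|$ minterms. Apply Proposition 2 to $F$ and $D=C\circ h$, and set $c_k\ell_i^k=1-x_{k,i}$ and $a=\eta$.

Every $c_kf_k$ is non-negative on $P_X$. A violation thus forces each of them below $\eta$, and by claim 2 this requires a minterm accepted by $D$. Conversely, such a minterm makes them all zero at the point in claim 1. Lemma 2 finishes the proof. ∎

For two outputs with the same architecture, a box-like constraint takes at most $2(M+\tau)$ LPs, whereas $f_1+f_2\ge a$ has cost $\tau^2$ in the sense of Theorem 2.

**Remark 2.** Proposition 1 and Theorem 1(A) also hold for min/max networks of any depth. Replace max by AND and min by OR to obtain a monotone circuit $F$. Then $f(x)<a$ exactly when $F$ accepts $\{i:\ell_i(x)<a\}$, and the proofs apply with $\tau$ counting the minterms of $F$.

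### 5.3 Listing the Minimal Transversals

The family $\mathrm{Tr}(\mathcal S)$ can be listed in time quasi-polynomial in $N+M+\tau$ [17]; see [18] for a recent improvement. A general-purpose verifier cannot sidestep this task.

**Proposition 5.** *Problem 2 can be solved deterministically for all architectures in time $(\tau L)^{O(1)}$, without preprocessing, if and only if minimal transversals can be listed in output-polynomial time.*

*Proof.* One direction is Proposition 1. For the other, by Bioch and Ibaraki [19], it suffices to decide in polynomial time whether a given non-empty $\mathcal L\subseteq\mathrm{Tr}(\mathcal S)$ equals $\mathrm{Tr}(\mathcal S)$. The score
$$g(z)=-1+2\cdot\#\{T\in\mathcal L:z(T)=|T|\}$$
is $1$ on $\mathcal L$ and $-1$ on all other minimal transversals. For each anchor, run the verifier on the instance from Proposition 3, allowing the time it would need if $\tau=|\mathcal L|$. Equality holds exactly when every run finishes and reports safety. ∎

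## 6 Examples

### 6.1 Structured Selector Sets

The size $(N,M)$ says little about the cost of verification, as the following architectures show.

| Selector sets | $M$ | $\tau$ |
|---|---|---|
| $\{1,j\}$ for $2\le j\le N$ | $N-1$ | $2$ |
| all $r$-element sets | $\binom Nr$ | $\binom N{r-1}\le NM$ |
| uniformly random sets | $N$ | $N^{(1+o(1))\log N}$ |
| disjoint $r$-element sets | $N/r$ | $r^{N/r}$ |

### 6.2 Random Selector Sets

The scalability experiments in [1] draw $M=N$ selector sets uniformly at random and reject nested sets. A rejection occurs with probability at most $N^2(3/4)^N$, so we may treat the sets as independent. Quasi-polynomial estimates for random set systems are known [20]; we include a short proof of the one we need.

**Proposition 6.** *With probability $1-o(1)$, such an architecture has $\tau=N^{(1+o(1))\log N}$, and $\mathrm{Tr}(\mathcal S)$ can be listed in time $N^{\log N+O(1)}$.*

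*Proof.* Call $T$ *irredundant* if, for each $o\in T$, it is anchored at some $(o,j)$. Irredundant sets include the minimal transversals. They are closed under taking subsets, so backtracking lists them in polynomial time each.

A set of size $t$ needs $t$ distinct selector sets as witnesses, so it is irredundant with probability at most $(N2^{-t})^t$. The expected number of irredundant sets is thus at most
$$\sum_t\frac{N^t}{t!}(N2^{-t})^t=\sum_t\frac{2^{t(2\log N-t)}}{t!}\le eN^{\log N}.$$
Markov's inequality gives both upper bounds.

For the lower bound, put $t_0=\lfloor\log N-3\log\log N\rfloor$ and $t_1=\lceil\log N+\log\log N\rceil$. The expected number of transversals of size $t_0$ is at most $N^{t_0}\exp(-N2^{-t_0})=o(1)$. A set of size $t_1$ fails to be a transversal with probability at most $1/\log N$.

So with probability $1-o(1)$, all transversals have more than $t_0$ elements, and at least half of the $t_1$-sets are transversals. Each of those contains a minimal transversal, and each minimal transversal lies in at most $N^{t_1-t_0}$ of them. Hence
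$$\tau\ge\tfrac12(N/t_1)^{t_1}N^{t_0-t_1}=N^{\log N-O(\log\log N)}.\qquad∎$$

Almost all of these architectures can therefore be verified in time $N^{\log N}L^{O(1)}$, for all weights and in all dimensions, with no preprocessing. Conversely, the proof of Theorem 2 applies with $\mathcal S_u$ sampled at $N=\lceil2^{\sqrt u}\rceil$. Under the CNF-SAT hypothesis, no verifier achieves time $N^{(1-\varepsilon)\log N}L^{O(1)}$ on almost all of them, even for cube inputs.
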